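# A Sharp Cramér–Rao Bound for the Best Mean and Other Non-Differentiable Functionals in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a non-differentiable function of the arm means, such as the best mean, in a Gaussian multi-armed bandit. The goal is an unbiased estimate with variance at most $\sigma^2$ from as few adaptively chosen samples as possible. We first prove that, at distance $\Delta$ from a kink of any Lipschitz, directionally differentiable functional, every such algorithm needs $(c-o(1))\sigma^{-2}\log(1/\Delta)$ samples in expectation. The constant $c$ is the value of an optimization over sampling rules that are rewarded for never stopping. We solve its one-dimensional case with a square-root boundary, which determines $c$ for all symmetric kinks and within a factor of two in general. For the best of $K$ tied arms, $c$ equals $\sqrt{8/(\pi e)}$ when $K=2$ and is asymptotic to $K\sqrt{2/(\pi e)}$ for large $K$. We then give exactly unbiased algorithms that come arbitrarily close to $c$ when the kink is approached through directions in which the functional is smooth. The constant also governs estimators that need not be unbiased. With $n$ samples, the minimax squared error for the average best mean of a population of two-armed bandits is $(1+o(1))\log n/(n\sqrt{2\pi e})$.

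## 1 Introduction

An evaluation of an AI system often records the best or worst of several expected scores and then averages it over many users or tasks. Averaging reduces the variance of the individual estimates but leaves their bias untouched. When evaluations are expensive, we need to know how many samples it takes to remove that bias.

Osogami, Honda, and Komiyama [12] treat the basic step, best-mean estimation, as a multi-armed bandit problem. They determine its fixed-confidence sample complexity, including the leading constant. They also observe that their estimate is biased upward, and caution against using it where unbiasedness is needed.

For a smooth function of the means, the benchmark for unbiased estimation is the sequential Cramér–Rao inequality [17]. The best mean has a kink wherever two arms tie at the top, and there this benchmark is unattainable. With a fixed sample size, no unbiased estimator exists at all [4, 7]. Sequential sampling restores existence, which raises the question of what the correct efficiency bound is.

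We answer this question for Lipschitz, directionally differentiable functionals of Gaussian means. Our lower bound shows that every nearly unbiased algorithm can be extended to a *probe*, a rule that stops quickly at the kink but has some chance of running forever elsewhere. Our algorithm reverses this reduction: it runs a good probe at random scales and reweights the rare runs that survive. The two bounds have the same leading constant.

The primary contributions are this characterization (Theorems 1 and 8) and its evaluation (Theorem 3), in which the universal constant

$$\kappa:=\sqrt{2/(\pi e)}\approx0.484$$

appears. We then use both to find the exact asymptotic minimax risk of the averaging problem above for two arms, with no restriction on the estimator (Theorem 10).

## 2 Related work

Blumenthal and Cohen [4] show that the larger of two normal means has no unbiased fixed-sample estimator, and Hirano and Porter [7] extend this obstruction to general non-differentiable functionals. Van Hasselt [16] compares the bias and variance of common estimators on given data. Blumenthal [3] studies sequential estimation of the largest mean under squared error. Like [12], we optimize the sampling rule and match a characterizing optimization, but we constrain bias and variance instead of coverage.

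Random sample sizes can remove bias through Bernoulli factories [10] or randomized multilevel Monte Carlo [13, 2]. For an expectation of a maximum, the standard multilevel cost at accuracy $\varepsilon$ is $O(\varepsilon^{-2}\log^2(1/\varepsilon))$, which improves to $O(\varepsilon^{-2})$ when near-ties are rare [5, 18].

The closest work is that of Nguyen [11], who determines orders of complexity for nested expectations of certain scalar convex penalties. That paper credits preprints of Dewasurendra, which we know only through its account, with bounds of matching order at a scalar kink. We therefore do not claim the logarithmic order as new. Lower bounds that combine alternatives at many scales and split the likelihood ratio appear in [11], and our Lemma 5 adapts its sequence of pilot tests. These results hold up to constant factors. The exact characterization, its multivariate scope, and the sharp constants are, to our knowledge, new.

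Probes resemble the tests of power one of Robbins [14], with the roles of the null and the alternative exchanged. The boundary $\sqrt t$ is classically the threshold at which Brownian and random-walk exit times cease to have finite mean [1, 15]. Here it arises as the solution of an efficiency problem.

## 3 Settings

Arm $i\in[K]$ gives independent $N(\mu_i,1)$ rewards, where $\mu\in\Theta:=(-S,S)^K$. Reward variance $R^2$ would multiply the leading constants below by $R^2$. An algorithm chooses arms adaptively, may randomize, stops almost surely after $\tau$ samples, and outputs $Y$. We write $N_i$ for the number of samples from arm $i$.

The target $f:\mathbb R^K\to\mathbb R$ is Lipschitz. We fix a point $\mu^\circ\in\Theta$ at which the directional derivative

$$\dot f(v):=\lim_{r\downarrow0}\frac{f(\mu^\circ+rv)-f(\mu^\circ)}{r}$$

exists for all $v$. Since $f$ is Lipschitz, the convergence is uniform over unit vectors. The point is a *kink* if $\dot f$ is not linear. For the best mean, $\dot f(v)$ is the maximum of $v_i$ over the arms tied at the top.

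An algorithm is *$(\sigma,b)$-valid* if

$$|\mathbb E_\mu Y-f(\mu)|\le b\quad\text{and}\quad\operatorname{Var}_\mu Y\le\sigma^2\qquad\text{for all }\mu\in\Theta .$$

The case $b=0$ is exact unbiasedness.

By inserting Brownian bridges between partial sums, an algorithm can watch a Brownian path with drift $\mu_i$ until a stopping time $t$, using at most $t+1$ samples.

Throughout, $|\cdot|$ is the Euclidean norm, $\phi$ is the standard normal density, and $\eta>0$ is a small slack parameter. Constants in $O(\cdot)$ depend only on $K,S,f,\mu^\circ,\sigma$. Constants $C$ may also depend on $\eta$ and on objects fixed along with it, but never on $\mu$, $b$, or the sample budget.

## 4 Sample Complexity Lower Bound

A *probe* is a sampling and stopping rule, with no output, whose *cost* $\mathbb E_0\tau$ is finite. Under a nonzero mean vector it may run forever. Its *power* is

$$\Pi(v):=\int_0^\infty\mathbb P_{rv}(\tau=\infty)\,\frac{dr}{r^3},$$

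which is positively homogeneous of degree two. For a positively homogeneous Lipschitz function $g$, let $c(g)$ be the value of

$$\text{(P1)}\qquad\inf_{\text{probe},\ a\in\mathbb R^K}\ \mathbb E_0\tau\qquad\text{s.t.}\quad\Pi(v)\ge\big(g(v)-\langle a,v\rangle\big)^2\quad\forall v\in\mathbb R^K .$$

**Theorem 1.** *For every $\eta>0$ there is $\Delta_0>0$ such that every $(\sigma,b)$-valid algorithm satisfies*

$$\mathbb E_\mu\tau\ \ge\ \frac{c(\dot f)-\eta}{\sigma^2}\,\log\frac1\Delta$$

*whenever $0<\Delta\le\Delta_0$ and $|\mu-\mu^\circ|+b\le\Delta$.*

We outline the idea and give the proof in Appendix A.1. The linear part of $f$ is cheap to estimate, so consider the remainder $F(\theta)$ at $\theta=\mu-\mu^\circ$. Suppose that an algorithm resolves $\theta$ with probability $P(\theta)$. To be unbiased it must then report about $F(\theta)/P(\theta)$, which forces $P(\theta)\gtrsim F(\theta)^2/\sigma^2$. The proof shows that runs which do not resolve $\theta$ contribute only a linear term and a negligible error. Integrating over the scales between $\Delta$ and a constant gives the constraint of (P1).

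Probes can be combined. Replacing each sample by $\sqrt m$ times an average of $m$ samples multiplies both cost and power by $m$. Choosing a probe at random, possibly the one that stops at once, averages both. Hence *every nonnegative linear combination of (cost, power) pairs is again such a pair*. The same rescaling makes the rounding cost of a bounded number of Brownian paths negligible, so we may describe probes in continuous time.

The following lemma solves the one-dimensional problem.

**Lemma 2.**

*(i) Every probe satisfies $\Pi(v)+\Pi(-v)\le\kappa^{-1}\sum_i v_i^2\,\mathbb E_0N_i$ for all $v$.*

*(ii) For every $\eta>0$, some one-arm probe has cost at most $\kappa+\eta$ and power $\Pi(v)\ge(v)_+^2$.*

The probe in (ii) essentially continues for as long as the sum of $t$ rewards exceeds $\sqrt t$.

To evaluate (P1), let $T(g)$ be the value of the convex allocation problem

$$\text{(P2)}\qquad\inf_{n\in[0,\infty)^K,\ a\in\mathbb R^K}\ \sum_i n_i\qquad\text{s.t.}\quad\sum_i n_iv_i^2\ge\big(g(v)-\langle a,v\rangle\big)^2\quad\forall v .$$

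This is the usual Cramér–Rao allocation problem, applied to the nonlinear part of $g$.

**Theorem 3.**

*(i) $\kappa T(g)\le c(g)\le2\kappa T(g)$, and both constants are best possible. In particular, $c(g)=0$ exactly when $g$ is linear.*

*(ii) If $g$ is a linear function plus an even function, then $c(g)=2\kappa T(g)$.*

*(iii) If $g(v)=\max(v_1,\dots,v_m)$ with $m\ge2$, then*

$$\kappa m\le c(g)\le\kappa\,(1-1/m)\big(m+2\sqrt{m-1}\big).$$

*Thus $c(g)=2\kappa$ for $m=2$, and $c(g)\sim\kappa m$ as $m\to\infty$.*

*(iv) If $g(v)=\max(0,v_1,\dots,v_m)$ with $m\ge2$, then $c(g)=\kappa m$.*

Part (ii) covers every norm, the range $\max_iv_i-\min_iv_i$, and every kink at which two smooth pieces meet along a smooth hypersurface. Part (iv) covers the best mean in the presence of a known baseline. The proofs are in Appendix A.2.

## 5 Probe-based Estimation Algorithm

The location of a kink is often only partly known. For example, arms may tie at any level. We therefore fix a subspace $\mathcal V$ such that $f(\mu+w)-f(\mu)$ is a linear function of $w\in\mathcal V$ that does not depend on $\mu$. Write $u^\perp$ for the projection of $u$ on $\mathcal V^\perp$, and set $\|u\|:=|u^\perp|$.

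Call a probe *invariant* if the law of $\tau$ under $u$ depends only on $u^\perp$. Let $c_{\mathcal V}$ be the value of (P1) for $\dot f$ over invariant probes. The choice $\mathcal V=\{0\}$ is always allowed and gives $c_{\mathcal V}=c(\dot f)$.

A closed cone $\mathcal C\subset\mathcal V^\perp$ is *regular* if $\mathcal C\setminus\{0\}$ lies in a relatively open cone $\mathcal O\subset\mathcal V^\perp\setminus\{0\}$ on which, near the origin, $\theta\mapsto f(\mu^\circ+\theta)$ is $C^2$ with second derivatives bounded by a constant times $1/|\theta|$. This condition keeps $\mu$ away from further kinks. The cone $\{0\}$ is always regular. For the best mean, so is every closed cone whose nonzero directions single out one of the tied arms. We fix a regular cone.

The algorithm has two components, both analyzed in Appendix A.3. The first is a *screen*, a procedure of bounded duration that either passes or fails. Duration means observation time summed over the arms.

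**Lemma 4.** *For every small $\eta$ there are $a\in\mathbb R^K$ and $d\in(0,1)$ such that*

$$F(\theta):=f(\mu^\circ+\theta)-f(\mu^\circ)-\langle a,\theta\rangle$$

*depends only on $\theta^\perp$, and the following holds. For every $\varepsilon>0$ there is a screen that uses $K$ Brownian paths and boundedly many further samples. Its pass probability $p(u)$ and expected duration $t(u)$ depend only on $u^\perp$, the function $p$ is smooth, and:*

*(a) $\int_d^{1/d}p(rv)r^{-3}dr\ge(1-\eta)\big[(\dot f(v)-\langle a,v\rangle)^2+\eta\big]$ for all unit $v\in\mathcal V^\perp$;*

*(b) $t(u)\le c_{\mathcal V}+O(\eta)$ and $p(u)\le\varepsilon$ when $\|u\|$ is small enough;*

*(c) $t(u)+p(u)\le C/\|u\|$.*

The second component estimates a localized function without bias and is cheap away from its support.

**Lemma 5.** *Let $A\subset\mathcal V^\perp$ be compact and let $\rho,\eta,M>0$. For every $M$-Lipschitz $g$ supported in $A$ and every integer $J\ge1$, there is an almost surely terminating estimator $Z$ with $\mathbb E_uZ=g(u^\perp)$ and*

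$$(\mathbb E_uZ^2)^{1/2}\le(1+\eta)|g(u^\perp)|+C2^{-J/2}\,\mathbf 1\{\operatorname{dist}(u^\perp,A)\le\rho\}+C4^{-J}.$$

*Its expected duration is at most $C_1=C_1(K,\rho,\eta)$ when $\operatorname{dist}(u^\perp,A)\ge3\rho$. If $\nabla g$ is also $M$-Lipschitz, a "smooth version" has in addition expected duration at most $C2^J$ for every $u$. The constant $C$ does not depend on $g$ or $J$, and every path is watched for at least one time unit.*

We assemble these as follows.

1. Let $A:=\{u\in\mathcal V^\perp:d/2\le|u|\le2/d\}$.
2. Take a smooth $\zeta:\mathcal V^\perp\to[0,1]$ that has compact support in $\mathcal O$ and equals one near $\mathcal C\cap A$. Put $A':=A\cap\operatorname{supp}(1-\zeta)$.
3. Choose $\rho\le d/8$ with $3\rho\le\operatorname{dist}(A',\mathcal C)$, and take the screen with $\varepsilon=\eta/C_1$.
4. Take a smooth $\psi$ with values in $[0,1]$ that equals one on $[d,1/d]$ and vanishes outside $[d/2,2/d]$.

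Define

$$\widetilde\Pi(u):=\int_0^\infty p(ru)\,\psi(r\|u\|)\frac{dr}{r^3},\qquad g_s(u):=\frac{\psi(\|u\|)\,F(su)}{s\,\widetilde\Pi(u)}.$$

Off $\mathcal V$, the function $\widetilde\Pi$ is smooth, positive, and homogeneous of degree two. Hence the $g_s$, viewed on $\mathcal V^\perp$, are supported in $A$ and are Lipschitz uniformly in $s$. By regularity, the gradients of $\zeta g_s$ are uniformly Lipschitz for small $s$.

Let $Z_s$ be the sum of two estimators from Lemma 5: the smooth version for $\zeta g_s$ on $A$, and the basic version for $(1-\zeta)g_s$ on $A'$. At any scales too coarse for the second-derivative bound, we instead apply the basic version to $g_s$. In all cases we use

$$J(s):=\Big\lceil\log_2\Big(J_0+\sqrt{\log(s_{\max}/s)}\Big)\Big\rceil,\qquad s_{\max}:=\frac2d\sup_{\mu\in\Theta}\|\mu-\mu^\circ\|,$$

where $J_0$ is a large constant.

Put $\theta:=\mu-\mu^\circ$. To work *at scale $s$* means to subtract the drift $\mu^\circ$ and apply Brownian scaling so that the drift becomes $u=\theta/s$. One unit of time then costs $s^{-2}$ samples.

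**Algorithm 1: ProbeEst**

*Require:* a cutoff $s_{\min}\ge0$ and a function $\lambda(s)$ bounded away from $0$ and $\infty$.

1. Draw a Poisson process of scales on $(s_{\min},s_{\max}]$ with intensity $\lambda(s)\,s\,ds$.
2. Set $\widehat F\leftarrow0$.
3. For each drawn $s$, run the screen at scale $s$ on fresh samples. If it passes, compute $Z_s$ on fresh samples and add $Z_s/(\lambda(s)s)$ to $\widehat F$.
4. Output $f(\mu^\circ)+\langle a,\hat\theta\rangle+\widehat F$, where $\hat\theta$ is a fresh sample-mean estimate of $\theta$.

The total intensity is finite, so the algorithm terminates. Step 3 is an inverse-probability weighting in the spirit of Horvitz and Thompson [8].

**Lemma 6** (Correctness)**.** *The bias of ProbeEst is at most $Cs_{\min}$, and it is zero if $s_{\min}=0$. Let $\lambda_*(\theta)$ be the infimum of $\lambda(s)$ over the scales with $\theta^\perp/s\in A$. For $J_0$ large enough,*

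$$\operatorname{Var}_\mu\widehat F\le(1+\eta)^3\frac{F(\theta)^2}{\widetilde\Pi(\theta)\lambda_*(\theta)}+\frac{\eta}{\inf\lambda},\tag{1}$$

*where the first term is read as zero for $\theta\in\mathcal V$.*

*Proof.* For $\theta\in\mathcal V$, both $F(\theta)$ and $\mathbb E\widehat F$ vanish. Otherwise, the formula for the mean of a Poisson sum gives

$$\mathbb E\widehat F=\int p(\theta/s)\,g_s(\theta/s)\,ds=\frac{F(\theta)}{\widetilde\Pi(\theta)}\int_{s_{\min}}^{s_{\max}}p(\theta/s)\,\psi(\|\theta\|/s)\,s\,ds .$$

By the substitution $r=1/s$, the last integral lies in $[0,\widetilde\Pi(\theta)]$. It equals $\widetilde\Pi(\theta)$ unless $\|\theta\|<2s_{\min}/d$, and in that case $|F(\theta)|\le Cs_{\min}$.

The variance of the Poisson sum is $\int p(\theta/s)\,\mathbb EZ_s^2\,ds/(\lambda(s)s)$. Since $|\zeta g_s|+|(1-\zeta)g_s|=|g_s|$, Lemma 5 gives

$$\mathbb E_uZ_s^2\le(1+\eta)^3g_s(u)^2+C2^{-J(s)}\mathbf 1\{d/4\le\|u\|\le3/d\}+C16^{-J(s)}.$$

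Using $\psi^2\le\psi$, the first term yields the first term of (1). The other two have integral at most $C/J_0$ against $ds/s$, with $C$ independent of $J_0$. We fix $J_0\ge C/\eta$. ∎

## 6 Sample complexity analysis

Scales much larger than $\|\theta\|$ see almost no drift, so they pay only the cost of the probe. Scales much smaller than $\|\theta\|$ are abandoned almost at once. This gives the following bound.

**Lemma 7** (Sample complexity)**.** *Let $\theta^\perp\in\mathcal C$ with $\|\theta\|$ small enough, and let $\delta:=\max(\|\theta\|,s_{\min})>0$. The expected number of samples used for $\widehat F$ is at most*

$$\big(c_{\mathcal V}+O(\eta)\big)\int_\delta^{s_{\max}}\lambda(s)\frac{ds}s+C\,(\sup\lambda)\Big(1+\sqrt{\log(s_{\max}/\delta)}\Big).\tag{2}$$

*No smallness of $\|\theta\|$ is needed if the second-derivative bound holds on all of $\mathcal O$.*

Taking $\lambda\approx\sigma^{-2}$ at fine scales gives the converse of Theorem 1. Both proofs are in Appendix A.4.

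**Theorem 8.** *For every $\eta>0$ there is $\Delta_0>0$ such that, for each $b\in[0,\Delta_0]$, ProbeEst can be made $(\sigma,b)$-valid with*

$$\mathbb E_\mu\tau\le\frac{c_{\mathcal V}+\eta}{\sigma^2}\,\log\frac1{\|\mu-\mu^\circ\|+b}$$

*for all $\mu\in\Theta$ such that $(\mu-\mu^\circ)^\perp\in\mathcal C$ and $0<\|\mu-\mu^\circ\|+b\le\Delta_0$.*

With $\mathcal V=\{0\}$, Theorems 1 and 8 identify the least expected sample size of a valid algorithm as

$$\frac{c(\dot f)+o(1)}{\sigma^2}\,\log\frac1{|\mu-\mu^\circ|+b}.$$

This holds at the kink itself as $b\downarrow0$, with no smoothness assumption. It also holds for exactly unbiased estimation as $\mu\to\mu^\circ$ in a regular cone.

For the best mean, the level at which the arms tie need not be known in either of the explicitly solved cases.

**Corollary 9.** *Let $f$ be the best mean, $\mu^\circ=0$, and $\mathcal V=\mathbb R(1,\dots,1)$. Then $c_{\mathcal V}=2\kappa$ for $K=2$, and $c_{\mathcal V}\sim\kappa K$ as $K\to\infty$.*

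Thus unbiased estimation of the larger of two means has leading cost $\sqrt{8/(\pi e)}\,\sigma^{-2}\log(1/|\mu_1-\mu_2|)$.

## 7 Populations of bandits

We return to the averaging problem of Section 1. Contexts $x=1,2,\dots$ have mean vectors $\mu(x)\in(-S,S)^2$, drawn independently from an unknown law $Q$. At each step the algorithm chooses a new or previously used context and an arm, and observes a unit-variance Gaussian reward. The target is $v(Q):=\mathbb E_Q\max(\mu_1,\mu_2)$.

Let $\mathcal R_n$ be the infimum of $\sup_Q\mathbb E(Y-v(Q))^2$ over all algorithms whose expected number of samples is at most $n$ for every $Q$. There is no constraint on the bias.

**Theorem 10.** *As $n\to\infty$,*

$$\mathcal R_n=\frac{1+o(1)}{\sqrt{2\pi e}}\cdot\frac{\log n}{n}.$$

The proof is in Appendix A.5. Write a gap as $n^{-y/2}$. In the hardest population, the fraction of contexts with a smaller gap is about $\sqrt{1-y}$. The matching algorithm runs ProbeEst on each context with $\lambda$ roughly proportional to $1/\sqrt{1-y}$.

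## 8 Conclusion

We have determined the first-order efficiency bound for sequential unbiased estimation near a kink. It is the value of an optimization over probes, and a single universal constant governs it in all the cases that we solve explicitly.

Several limitations remain. We have no closed form for $c(\dot f)$ for the best of a fixed number $K\ge3$ of tied arms, and we do not know whether it then equals the invariant constant. The upper bound does not cover gaps of widely different orders within one instance, and it uses the Gaussian law exactly. The results are asymptotic and control only two moments of the output. The lower-order terms are large, and we make no claim about practical running times.

## A Proofs and technical lemmas

### A.1 Analysis of the lower bound

We use a crude *Wald probe* with resolution $d$ and error $\alpha$. Put $d'=d/(2\sqrt K)$. For each arm and each sign in turn, watch a fresh path $B$ until $\pm B_t\le d't-\log(1/\alpha)/d'$. The cost is $8K^2\log(1/\alpha)/d^2$. If $|\theta|\ge d$, one of the signed paths has drift at least $2d'$, so the probe runs forever with probability at least $1-\alpha$.

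**Lemma 11.** *For every $\eta\in(0,1)$ there is $C=C(K,\eta)$ such that every algorithm with $n:=\mathbb E_0\tau<\infty$ yields a probe of cost at most $(1+\eta)n$ with the following property.*

*Let $Y$ be a statistic of the algorithm with $\mathbb E_0Y^2<\infty$. Let $\beta\ge0$ be bounded and measurable, with compact support in $(0,\infty)$, and suppose that the algorithm terminates under every $\theta$ with $|\theta|\in\operatorname{supp}\beta$. Then there is $a\in\mathbb R^K$ such that, for all unit $v$,*

$$\left|\int\beta(r)\,\frac{\mathbb E_{rv}Y-\mathbb E_0Y}{r^2}\,dr-\langle a,v\rangle\right|\le\left(\Pi(v)\int\beta(r)^2\,\mathbb E_{rv}Y^2\,\frac{dr}r\right)^{1/2}+C(\sup\beta)\sqrt{n\,\mathbb E_0Y^2}.$$

*Proof.* Let $W_i$ be the sum of the rewards from arm $i$ at time $\tau$. Optional stopping gives $\mathbb E_0|W|^2\le n$.

After the algorithm stops, if $W\ne0$, run a Wald probe with resolution $\ell/|W|$ and error $\alpha$, where $\ell\ge1$. This adds at most $8K^2n\log(1/\alpha)/\ell^2$ to the cost. Multiply the resulting probe by $1/(1-\alpha)$. Choosing $\alpha$ small and then $\ell$ large gives cost at most $(1+\eta)n$ and

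$$\Pi(v)\ge\int_{\operatorname{supp}\beta}\mathbb P_{rv}(r|W|\ge\ell)\,\frac{dr}{r^3}.$$

Split $\mathbb E_{rv}Y$ according to whether $r|W|\ge\ell$. By Cauchy–Schwarz, the part on this event contributes at most the first term of the claimed bound.

The rest of the integral is $\mathbb E_0[YH]$, where

$$H=\int\beta(r)\big(L_r\mathbf 1\{r|W|<\ell\}-1\big)\frac{dr}{r^2},\qquad L_r=\exp\Big(r\langle v,W\rangle-\frac{r^2}2\sum_iv_i^2N_i\Big).$$

Let $D=|W|+\sqrt\tau$. For $rD<1$, the indicator equals one and $|L_r-1-r\langle v,W\rangle|\le Cr^2D^2$. For $rD\ge1$, the bracket is at most $e^\ell$ in absolute value. Therefore

$$|H-\gamma\langle v,W\rangle|\le C(\sup\beta)D,\qquad\gamma:=\int\beta(r)\mathbf 1\{rD<1\}\frac{dr}r .$$

The variable $\gamma$ is bounded and does not depend on $v$. Take $a=\mathbb E_0[Y\gamma W]$, and apply Cauchy–Schwarz with $\mathbb E_0D^2\le4n$. ∎

*Proof of Theorem 1.* Center the rewards at $\mu$ and the output at $\mathbb E_\mu Y$. Choose a small constant $r_1$. For small $\Delta$, all $r\in[\Delta,r_1]$, and all unit $v$, validity and directional differentiability give

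$$\mathbb E_{rv}Y=r\dot f(v)+O(\eta r+\Delta),\qquad\mathbb E_{rv}Y^2\le(1+\eta)\sigma^2 .$$

Let $\Lambda=\log(r_1/\Delta)$ and $n=\mathbb E_\mu\tau$. We may assume $\sigma^2n\le c(\dot f)\Lambda$, since otherwise the claim holds for small $\Delta$.

Lemma 11 with $\beta=\mathbf 1_{[\Delta,r_1]}$ gives

$$|\Lambda\dot f(v)-\langle a,v\rangle|\le\sigma\sqrt{(1+\eta)\Lambda\Pi(v)}+C\sqrt\Lambda+O(\eta\Lambda+1).$$

Divide by $\Lambda$ and use $(x+y)^2\le(1+\eta)x^2+2y^2/\eta$. For large $\Lambda$ we obtain

$$\big(\dot f(v)-\langle a/\Lambda,v\rangle\big)^2\le\frac{(1+\eta)^2\sigma^2}{\Lambda}\,\Pi(v)+O(\eta)|v|^2,$$

first for unit $v$ and then for all $v$ by homogeneity.

By Lemma 2(ii), whose proof does not use this theorem, some probe of cost $O(1)$ has power at least $|v|^2$. Combining the two probes gives a feasible point of (P1). Hence

$$c(\dot f)\le(1+\eta)^3\sigma^2n/\Lambda+O(\eta).$$

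Since $\Lambda\sim\log(1/\Delta)$ and $\eta$ is arbitrary, the theorem follows. ∎

### A.2 Analysis of the characterizing optimization

*Proof of Lemma 2(i).* Define an even function $\Psi$ by $\Psi=0$ on $[-1,1]$ and

$$\Psi(z)=2(z^2-1)\int_1^z\frac{\phi(1)-y\phi(y)}{\phi(y)\,(y^2-1)^2}\,dy\qquad(z>1).$$

Since $y\phi(y)$ is largest at $y=1$, we have $\Psi\ge0$. Expansion at the two ends gives

$$\Psi(z)\sim(z-1)^2\quad(z\downarrow1),\qquad\Psi(z)\sim2e^{(z^2-1)/2}z^{-3}\quad(z\to\infty).\tag{3}$$

In particular, $\Psi$ is $C^1$ and piecewise $C^2$, and $\mathbb E\Psi(\xi)<\infty$ for a standard normal $\xi$.

Let $h(z)=z^2-1$. For $z>1$, the definition says that $\phi\,(h\Psi'-h'\Psi)=2(\phi(1)-z\phi)$. Differentiating, and using $h''-zh'=-2h$, we get

$$\tfrac12\Psi''-\tfrac z2\Psi'+\Psi=\mathbf 1\{|z|>1\}\qquad(|z|\neq1).$$

Thus $U(t,x):=t\Psi(x/\sqrt t)$ is nonnegative and satisfies $U_t+\frac12U_{xx}\le1$. Itô's formula, localization, and Fatou's lemma give

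$$\mathbb E\,U(t+w,\,x+\sqrt w\,\xi)\le U(t,x)+w\qquad(t>0,\ w\ge0).\tag{4}$$

Averaging (4) over $x\sim N(0,t)$ shows that $\mathbb E\Psi(\xi)\le1$. Hence (4) also holds at $(0,0)$, with $U(0,0):=0$.

Now run the probe until time $\tau\wedge k$. Let $X=\sum_iv_iW_i$ and $V=\sum_iv_i^2N_i$ at that time. Applying (4) to each sample gives

$$\mathbb E_0U(V,X)\le\mathbb E_0V.\tag{5}$$

Let $L_r=e^{rX-r^2V/2}$. For real $r$ and $B\ge e$,

$$\mathbb P_{rv}(\tau=\infty)\le\mathbb E_0[L_r;\tau>k]\le\mathbb E_0(L_r-B)_++B\,\mathbb P_0(\tau>k).$$

The last term tends to zero as $k\to\infty$. Integrate against $|r|^{-3}dr$, apply Fatou's lemma, and substitute $u=r\sqrt V$. This gives

$$\Pi(v)+\Pi(-v)\le\liminf_k\mathbb E_0\big[V\,G_B(X/\sqrt V)\big],\qquad G_B(z):=\int_{\mathbb R}\big(e^{uz-u^2/2}-B\big)_+\frac{du}{|u|^3},$$

where the integrand is zero on $\{V=0\}$.

The function $G_B$ is even and vanishes for $z^2\le2\log B$. For $z>0$, its integrand vanishes unless $u\ge1/z$. Hence, as $z\to\infty$,

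$$G_B(z)\le e^{z^2/2}\int_{1/z}^\infty e^{-(u-z)^2/2}\frac{du}{u^3}\sim\sqrt{2\pi}\,e^{z^2/2}z^{-3}.$$

Comparison with (3) gives $G_B\le(\sqrt{\pi e/2}+o(1))\Psi$ everywhere, as $B\to\infty$. Since $\sqrt{\pi e/2}=1/\kappa$, the claim follows from (5). ∎

*Proof of Lemma 2(ii).* Fix a large $m$ and a small $\delta$. Watch the path $W$ until time $1$, and stop if $W_1-\delta\le1$. Otherwise continue with probability $\min\{1,((W_1-\delta)^2-1)/m\}$. After that, stop at the first $t$ with $W_t\le\delta t+\sqrt t$.

*Power.* Under drift $u$, time inversion shows that $B_r:=rW_{1/r}-\delta$ is a Brownian motion started at $y=u-\delta$. Let $0<y\le1$. Let $h_r$ be the martingale $B_r^2-r$, stopped when it first reaches zero. Then

$$\mathbb P_u(\tau=\infty)=\mathbb E\min(1,h_1/m),\qquad\mathbb Eh_1=y^2 .$$

For $r\le1$, the drift of $h_r^3$ is at most $12h_r(h_r+r)\le6h_r^3+18h_r$. Gronwall's inequality gives $\mathbb Eh_1^3\le4e^6y^2$. Since $\min(1,x)\ge x-x^3$ for $x\ge0$,

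$$\Pi(1)\ge\frac{1-4e^6/m^2}{m}\int_\delta^1\frac{(u-\delta)^2}{u^3}\,du\ge\frac{1-4e^6/m^2}{m}\Big(\log\frac1\delta-2\Big).$$

*Cost.* Let $u=0$ and $t\ge1$. Survival until $t$ requires $B_r>\sqrt r$ throughout $[1/t,1]$, together with the decision to continue at time $1$. Starting the same martingale at $r=1/t$ gives

$$\mathbb P_0(\tau>t)\le\frac1{mt}\,\mathbb E\big[(\xi-\delta\sqrt t)^2-1;\ \xi-\delta\sqrt t>1\big].$$

This expectation is at most $\int_1^\infty(z^2-1)\phi(z)\,dz=\phi(1)$. It is also at most $\mathbb E[\xi^2;\xi>\delta\sqrt t]\le3/(\delta^2t)$. Splitting the time integral at $\delta^{-2}$, we obtain

$$\mathbb E_0\tau\le1+\frac{2\phi(1)\log(1/\delta)+3}{m}.$$

Letting $\delta\downarrow0$ and then $m\to\infty$, our bound on $\mathbb E_0\tau/\Pi(1)$ tends to $2\phi(1)=\kappa$. Rescale the probe so that $\Pi(1)=1$. ∎

*Proof of Theorem 3.* Write $g_a=g-\langle a,\cdot\rangle$. Given a feasible point of (P1), put $n_i=\mathbb E_0N_i/\kappa$, so that its cost is $\kappa\sum_in_i$. Lemma 2(i) gives

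$$g_a(v)^2+g_a(-v)^2\le\sum_in_iv_i^2.\tag{6}$$

Conversely, applying Lemma 2(ii) to each arm and each sign shows that

$$g_a(v)^2\le\sum_i\big(n_i^+(v_i)_+^2+n_i^-(-v_i)_+^2\big)\ \ \forall v\quad\Longrightarrow\quad c(g)\le\kappa\sum_i(n_i^++n_i^-).\tag{7}$$

(i) The two inequalities follow from (6) and (7). If $T(g)=0$, then $g$ is a uniform limit of linear functions on the sphere, so it is linear. We check sharpness at the end.

(ii) Let $g_e$ be the even part of $g$. The left side of (6) is at least $2g_e(v)^2$. Since $g-g_e$ is linear, $n/2$ is feasible for (P2). Hence $c(g)\ge2\kappa T(g)$.

(iii) For $v=e_i-e_j$ with distinct $i,j\le m$, we have $g_a(v)+g_a(-v)=2$. So (6) gives $n_i+n_j\ge2$, and summing over pairs gives $\sum_in_i\ge m$.

For the upper bound, restrict to the first $m$ coordinates and take $a_i=1/m$. Put $\alpha=1-1/m$ and $\beta=\sqrt{m-1}/m$. Then $0\le g_a(v)\le\alpha|v_+|+\beta|(-v)_+|$, so

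$$g_a(v)^2\le(\alpha+\beta)\big(\alpha|v_+|^2+\beta|(-v)_+|^2\big).$$

By (7), $c(g)\le\kappa m(\alpha+\beta)^2$, which is the stated bound.

(iv) The lower bound is the same as in (iii). The upper bound is (7) with $a=0$, $n_i^+=1$ for $i\le m$, and all other coefficients zero.

Finally, (ii) shows that the constant $2\kappa$ in (i) is sharp. For the maximum in (iii), test (P2) at the $m$ vectors $e_i-m^{-1}\sum_{j\le m}e_j$. The average of $g_a$ over them is $1-1/m$, so summing the constraints gives $T(g)\ge m-1$. With (iii), this shows that $c(g)/T(g)\to\kappa$. ∎

### A.3 Analysis of the components of Algorithm 1

*Proof of Lemma 4.* Apply Lemma 2(ii) to both signs of each coordinate of the projected reward vector, in an orthonormal basis of $\mathcal V^\perp$. This gives an invariant probe of cost $O(1)$ with power at least $\|v\|^2$. Hence there are $a$ and an invariant probe of cost $c_{\mathcal V}+O(\eta)$ with

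$$\Pi(v)\ge(\dot f(v)-\langle a,v\rangle)^2+2\eta\|v\|^2 .$$

An invariant probe has zero power on $\mathcal V$. Thus $\langle a,\cdot\rangle=\dot f$ on $\mathcal V$, and $F$ depends only on $\theta^\perp$.

Next we show that the integral defining $\Pi(v)$ converges uniformly over unit $v$. The tail at infinity is immediate. For the tail at zero, let $W$ be the vector of reward sums at time $\tau\wedge k$, and let $\mathcal F_k$ be the history at that time. The likelihood ratio is at most $e$ when $r|W|\le1$. For $r\le1$, a fourth-moment bound gives $\mathbb P_{rv}(r|W|>1)\le C_kr^4$. Hence

$$\mathbb P_{rv}(\tau=\infty)\le C_kr^4+e\,\mathbb E_0\big[\mathbf 1\{\tau>k\}\,\mathbb P_{rv}(\tau=\infty\mid\mathcal F_k)\big].$$

For almost every history, the continuation after time $k$ is itself a probe. Lemma 2(i) therefore gives

$$\int_0^d\mathbb P_{rv}(\tau=\infty)\frac{dr}{r^3}\le C_kd^2+\frac e\kappa\,\mathbb E_0(\tau-k)_+ .$$

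Choose $k$ large and then $d$ small, so that the two tails together are at most $\eta$.

The screen has two steps.

1. Watch all $K$ arms simultaneously for time at most $t_*$, and fail as soon as the projected path leaves the unit ball.
2. Run the probe on fresh samples, and pass if it has not stopped after $k_*$ samples.

Choose $t_*\le\eta/K$ so small that the first step is survived with probability at least $1-\eta$ whenever $\|u\|\le1/d$. This gives (a).

Choose $k_*$ with $\mathbb P_0(\tau>k_*)\le\varepsilon/2$. The duration is bounded, so differentiating the likelihood ratio shows that $p$ and $t$ are smooth. Continuity at zero gives (b).

By optional stopping in the direction $u^\perp$, the first step runs for expected time at most $1/\|u\|$. It is therefore survived with probability at most $1/(t_*\|u\|)$. This gives (c). ∎

*Proof of Lemma 5.* We combine the antithetic differences of [2] with the pilot tests of [11]. Assume $u\in\mathcal V^\perp$. An *average of length $t$* is the projected mean vector obtained by watching each arm for time $t$. Let $t_j=2^jt_0$, where $t_0\ge1$ is large in terms of $K,\rho,\eta$.

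Let $D_0$ be $g$ evaluated at an average of length $t_J$. For $k\ge1$, take independent averages $U',U''$ of length $t_{J+k-1}$ and set

$$D_k=g\Big(\frac{U'+U''}2\Big)-\frac{g(U')+g(U'')}2 .$$

The expectations telescope to $g(u)$. Writing $\|\cdot\|_{L^2}$ for the $L^2$ norm under $u$, we have

$$\|D_0\|_{L^2}\le|g(u)|+C2^{-J/2},\qquad\|D_k\|_{L^2}\le C2^{-(J+k)/2}\quad(k\ge1).$$

In the smooth case, $|D_k|\le C|U'-U''|^2$ improves the second bound to $C2^{-(J+k)}$.

Start with weight one. At step $j=0,1,\dots$, draw a fresh pilot average of length $t_j$. If it lies farther than $2\rho$ from $A$, abort with probability $3/4$ and otherwise multiply the weight by four. Let $G_j$ be the weight after step $j$, set to zero after an abort. Then $\mathbb EG_j=1$.

Draw an independent depth $k^\star$ with $\mathbb P(k^\star\ge k)=q_k$. We take $q_k=\min\{1,(k+1)^42^{-k}\}$ in the basic version and $q_k=2^{-3k/2}$ in the smooth version. Run the steps up to $J+k^\star$ or until an abort, computing $D_k$ on fresh data after step $J+k$. Return

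$$Z=\sum_{k\le k^\star}G_{J+k}D_k/q_k .$$

By independence and Minkowski's inequality,

$$\|Z\|_{L^2}\le\sum_{k\ge0}q_k^{-1/2}\,\|G_{J+k}\|_{L^2}\,\|D_k\|_{L^2}.$$

If $\operatorname{dist}(u,A)\le\rho$, then

$$\mathbb EG_j^2\le\prod_{i\ge0}\big(1+3\,\mathbb P(\text{pilot } i\text{ is far})\big)\le1+\eta$$

for large $t_0$. The sum is then at most $(1+\eta)|g(u)|+C2^{-J/2}$.

If $\operatorname{dist}(u,A)>\rho$, then $D_k\ne0$ requires an average to deviate from $u$ by more than $\rho$. Since $g$ is bounded, $\|D_k\|_{L^2}\le C\exp(-2^{J+k}/C)$. Also $\|G_j\|_{L^2}\le2^{j+1}$. The sum is then at most $C4^{-J}$.

In both cases the series converges, which also justifies $\mathbb EZ=\sum_k\mathbb ED_k=g(u)$.

Step $j$ has duration at most $2Kt_j$. If $\operatorname{dist}(u,A)\ge3\rho$, each pilot is survived with probability at most $1/3$, so the expected duration is at most $6Kt_0=:C_1$. In the smooth version it is always at most $C2^J(1+\sum_k2^kq_k)\le C2^J$. ∎

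### A.4 Analysis of the sample complexity of Algorithm 1

*Proof of Lemma 7.* Let $t_s(u)$ be the expected rescaled duration of the screen together with $Z_s$. There is $d'\in(0,\rho]$ for which Lemmas 4 and 5 give

$$t_s(u)\le\begin{cases}c_{\mathcal V}+O(\eta),&\|u\|\le d',\\ C2^{J(s)},&d'<\|u\|<3/d,\ u^\perp\in\mathcal C,\\ C/\|u\|,&\|u\|\ge3/d.\end{cases}$$

The first line uses $p(u)\le\eta/C_1$. The second uses $\operatorname{dist}(\mathcal C,A')\ge3\rho$. When $\|\theta\|$ is small, the coarse scales at which we did not split $g_s$ all fall under the first line.

Before rounding, the expected number of samples is $\int\lambda(s)\,t_s(\theta/s)\,ds/s$. The first range gives the main term of (2). The second has bounded length in $\log s$ and lies above a constant multiple of $\delta$, so it gives the second term. The third contributes at most $C\sup\lambda$.

Rounding adds at most one sample per path, counting each sample of the screen's probe as a path of unit length. Apart from the first $K$ paths, every path lasts at least one rescaled time unit. The total rounding cost is therefore at most

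$$\int\lambda(s)\big(K+C2^{J(s)}\big)s\,ds\le C\sup\lambda.\qquad∎$$

*Proof of Theorem 8.* By Lemma 4(a) and directional differentiability, there is $r_1>0$ such that $F(\theta)^2\le\widetilde\Pi(\theta)/(1-\eta)$ for $\|\theta\|\le r_1$. For all other $\theta$, we have $F(\theta)^2\le C\widetilde\Pi(\theta)$.

Set $\lambda(s)=(1+20\eta)/\sigma^2$ for $s<dr_1/2$, and let $\lambda$ be a sufficiently large constant at the remaining scales. When $\|\theta\|>r_1$, only the remaining scales enter $\lambda_*(\theta)$. For small $\eta$, inequality (1) then gives $\operatorname{Var}\widehat F\le(1-\eta)\sigma^2$ throughout $\Theta$.

A constant number of samples makes the variance of the linear term at most $\eta\sigma^2$. Taking $s_{\min}=b/C$ makes the bias at most $b$. With $\Delta=\|\theta\|+b$, Lemma 7 gives

$$\mathbb E_\mu\tau\le\frac{c_{\mathcal V}+O(\eta)}{\sigma^2}\log\frac1\Delta+C\sqrt{\log\frac1\Delta}.$$

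Decreasing $\eta$ and then $\Delta_0$ completes the proof. ∎

*Proof of Corollary 9.* The lower bounds follow from $c_{\mathcal V}\ge c(\dot f)$ and Theorem 3(iii).

For $K=2$, apply Lemma 2(ii) to both signs of the reward difference divided by $\sqrt2$. Each such observation costs two samples, so we obtain power $(v_1-v_2)^2/2$ at cost $4\kappa+O(\eta)$. With $a=(\frac12,\frac12)$, the required power is $(v_1-v_2)^2/4$. Hence $c_{\mathcal V}\le2\kappa$.

For general $K$, take the probe of Lemma 2(ii). Choose $d$ so that drifts in $[d,1/d]$ contribute at least $1-\eta$ to $\Pi(1)$. Build a new probe as follows.

1. Estimate $\mu_1$ from $m$ samples.
2. For each $i\ge2$ in turn, subtract this estimate from the rewards of arm $i$ and run the one-arm probe for at most $k$ samples.
3. Whenever it has not stopped by then, run a Wald probe on the difference of arms $i$ and $1$, with error $\eta$ and able to detect differences of at least $d$.

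This probe is invariant. Choose $k$ so that, with an exact estimate, step 3 costs at most $\eta$ per arm in expectation. The law of a $k$-sample procedure is uniformly continuous in the drift. So for $m$ large, depending only on $\eta$, the cost is at most $m+K(\kappa+3\eta)$ and

$$\Pi(v)\ge(1-3\eta)(v_i-v_1)_+^2\qquad\text{for every }i.$$

Since $\max_iv_i-v_1=\max_i(v_i-v_1)_+$, taking $a=e_1$ gives $\limsup_Kc_{\mathcal V}/K\le(\kappa+3\eta)/(1-3\eta)$. ∎

### A.5 Analysis of the minimax risk

Put $L=\frac12\log n$. Since $\kappa/2=1/\sqrt{2\pi e}$, Theorem 10 asserts that $\mathcal R_n\sim\kappa L/n$.

*Proof of the upper bound.* Use the two-arm algorithm of Corollary 9. Here $F(\theta)=|\theta_1-\theta_2|/2$ and $\mathcal C=\mathcal V^\perp$, so (2) holds for every context and $F^2\le\widetilde\Pi/(1-\eta)$ everywhere.

Let $y(r)$ be $\log(1/r)/L$ clipped to $[0,1]$, and put $w(r)=\max\{\eta,\sqrt{1-y(r)}\}$. Take

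$$s_{\min}=n^{-1/2},\qquad\lambda(s)=\alpha/w(s),$$

where $\alpha>0$ is a small constant. Use one sample per arm for the linear term. The squared bias is at most $C/n$.

Let $\bar w=\mathbb E_Q\,w(\|\mu\|)$. Multiplying $r$ by a bounded factor changes $w(r)$ by $o(1)$. The variance between contexts and the variance of the linear term are $O(1)$. Hence, for small $\alpha$ and large $n$, inequality (1) shows that the output on a random context has variance at most $(\bar w+O(\eta))/\alpha$.

Since $\int_0^y(1-x)^{-1/2}dx=2(1-\sqrt{1-y})$, inequality (2) bounds its expected cost by $4\kappa\alpha L(1-\bar w+O(\eta))$.

We estimate $\bar w$ from a pilot with a constant number of contexts, sampling each arm $\lceil n/\log n\rceil$ times. For each context, the plug-in estimate of $w(\|\mu\|)$ has error $o(1)$ in probability, uniformly in $\mu$. Indeed, if $\|\mu\|\ge n^{-1/2}\log n$, the relative error in $\|\mu\|$ tends to zero. Otherwise, both the true and the estimated values of $y$ tend to one. So at cost $o(n)$ we obtain $\hat w\in[0,1]$ with $|\hat w-\bar w|\le\eta$, except with probability $\eta^2$.

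Now average the outputs on

$$m=\Big\lfloor\frac{n}{4\kappa\alpha L\,(1-\hat w+B\eta)}\Big\rfloor$$

fresh contexts, where $B$ is a large constant independent of $\eta$. The conditional expected cost is at most $n$ when the pilot succeeds, and $O(n/\eta)$ otherwise. The total expected cost is thus at most $(1+O(\eta))n$. The mean squared error is at most

$$\frac{4\kappa L}{n}\big(\bar w(1-\bar w)+O(\eta)\big)+\frac Cn\le\big(\kappa+O(\eta)\big)\frac Ln .$$

Rescale the budget by $1+O(\eta)$ and let $\eta\downarrow0$. ∎

*Proof of the lower bound.* Restrict to mean vectors $(\theta,-\theta)$. After a change of sign, every sample is $N(\theta,1)$, and the target is $\mathbb E_Q|\theta|$.

**Step 1: a population and a perturbation.** Let $\Lambda=(1-\eta)L$ and $r_0=S/2$. Let $Q$ be the symmetric law with

$$G(r):=Q(|\theta|\le r)=\sqrt{1-\Lambda^{-1}\log(r_0/r)}\qquad(r_0e^{-\Lambda}\le r\le r_0).$$

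Its density is $1/(4\Lambda|\theta|G(|\theta|))$. Let $I=\{r\le r_0/2:G(r)\ge\eta\}$. On $I$, multiplying $r$ by a fixed factor changes $G(r)$ by a factor $1+o(1)$.

Put $\beta_\theta(r)=\mathbf 1\{r\in I,\ |\theta|\le\eta r\}/G(r)$. With $\delta_x$ denoting a point mass, define a signed measure of total mass zero by

$$\nu=\iint\Big(\tfrac12\delta_{\theta+r}+\tfrac12\delta_{\theta-r}-\delta_\theta\Big)\beta_\theta(r)\frac{dr}{r^2}\,Q(d\theta).$$

Its effect on the target is

$$D:=\int|x|\,\nu(dx)\ge(1-\eta)\int_I\frac{G(\eta r)}{G(r)}\frac{dr}r\ge(1-O(\eta))\Lambda.\tag{8}$$

We also have the domination

$$\iint\Big(\tfrac12\delta_{\theta+r}+\tfrac12\delta_{\theta-r}\Big)\beta_\theta(r)^2\frac{dr}r\,Q(d\theta)\le(2+O(\eta))\,\Lambda\,Q.\tag{9}$$

To see this, fix $x>0$. A contribution at $x=\theta+r$ requires $|x/r-1|\le\eta$ and $|\theta|\le x$, and such $x$ lie in the support of $Q$ for large $n$. The left side therefore has density at most $(1+O(\eta))G(x)/(2xG(x)^2)$, which is $(2+O(\eta))\Lambda$ times the density of $Q$. The case $x<0$ is symmetric.

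By (9) and the definition of $\nu$, we have $|d\nu/dQ|\le C\Lambda e^\Lambda=o(\sqrt n)$. Hence, for $|\varepsilon|\le n^{-1/2}$, the measures $Q_\varepsilon=Q+\varepsilon\nu$ are probability laws, and $dQ_\varepsilon/dQ=1+o(1)$ uniformly.

**Step 2: one context.** Consider a one-arm algorithm with boundedly many samples, and a bounded statistic $Y$. Apply Lemma 11 centered at $\theta$, with weight $\beta_\theta\le1/\eta$, and average over $v=\pm1$. The linear term cancels. Lemma 2(i) gives $\Pi(1)+\Pi(-1)\le(1+\eta)\mathbb E_\theta\tau/\kappa$, so by Cauchy–Schwarz

$$\left|\int\beta_\theta(r)\Big(\tfrac12\mathbb E_{\theta+r}Y+\tfrac12\mathbb E_{\theta-r}Y-\mathbb E_\theta Y\Big)\frac{dr}{r^2}\right|\le\sqrt{\frac{(1+\eta)\,V_\theta\,\mathbb E_\theta\tau}{2\kappa}}+C\sqrt{\mathbb E_\theta\tau\;\mathbb E_\theta Y^2},$$

where $V_\theta=\int\beta_\theta(r)^2\big(\frac12\mathbb E_{\theta+r}Y^2+\frac12\mathbb E_{\theta-r}Y^2\big)dr/r$.

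Integrate over $\theta\sim Q$, apply Cauchy–Schwarz again, and use (9). For large $n$,

$$\Big(\int\mathbb E_\theta Y\,\nu(d\theta)\Big)^2\le(1+O(\eta))\,\frac\Lambda\kappa\;\mathbb E_{Q_\varepsilon}Y^2\;\mathbb E_{Q_\varepsilon}\tau.\tag{10}$$

**Step 3: many contexts.** As in [9, 11], we reduce the full experiment to single contexts. We bound the Bayes risk under a prior on $\varepsilon$. We may clip the output to $[0,S]$ and truncate the algorithm at a deterministic time, since the Bayes risk converges as that time grows. Label the contexts in order of first use.

The likelihood factorizes over contexts. The score for $\varepsilon$ is therefore $\sum_xY_x$, where $Y_x$ is the posterior mean of $(d\nu/dQ_\varepsilon)(\theta(x))$. As samples arrive, each $Y_x$ evolves as a bounded martingale started at zero. Only one of them moves at each step, so they are orthogonal, and the Fisher information is $\sum_x\mathbb EY_x^2$.

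Fix $x$, and regard all other contexts as internal randomization. This gives a one-arm algorithm that takes $\tau_x$ samples. By the definition of the posterior mean, $\int\mathbb E_\theta Y_x\,\nu(d\theta)=\mathbb EY_x^2$. Thus (10) yields

$$\mathbb EY_x^2\le(1+O(\eta))\,\Lambda\,\mathbb E\tau_x/\kappa .$$

Summing over $x$ bounds the Fisher information by $(1+O(\eta))\Lambda n/\kappa$.

The van Trees inequality [6] says that, in a regular family with Fisher information at most $\mathcal I$ on $[-\varepsilon_0,\varepsilon_0]$, every estimator of $\varepsilon$ has Bayes risk at least $(\mathcal I+\pi^2/\varepsilon_0^2)^{-1}$ under the squared-cosine prior. Our family is regular, since its likelihood ratio is a polynomial in $\varepsilon$ with bounded coefficients and is bounded away from zero. The target is affine in $\varepsilon$ with slope $D$. Taking $\varepsilon_0=n^{-1/2}$ and using (8), we obtain

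$$\mathcal R_n\ge\frac{D^2}{(1+O(\eta))\Lambda n/\kappa+\pi^2n}\ge(1-O(\eta))\frac{\kappa L}{n}$$

for large $n$. Letting $\eta\downarrow0$ completes the proof. ∎
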